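\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The value of foresight when learning about a changing state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
An agent tracks a Gaussian process under quadratic loss, buying signals at a cost linear in their precision.
He does not know the dates of his future decisions.
Spending on information what he expects to lose from ignorance keeps his discounted cost within an absolute constant factor of the forward-looking optimum in two cases: any stationary process at evenly spaced dates, and any sum of independent Brownian motions and stationary Ornstein-Uhlenbeck processes at arbitrary dates.
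Over all Gaussian processes and dates, the best factor that any rule can guarantee has order~$T^{1/5}$, where~$T$ is the agent's horizon.
Myopia guarantees only~$T^{1/2}$.
The best factor has order~$T^{1/7}$ for stationary processes at arbitrary dates, and order~$\sqrt{\log T}$ for all Gaussian processes if signals of earlier dates' states remain on sale.
\end{abstract}

\section{Introduction}

How much must one know about the future to buy the right amount of information today?
I study this question in the model of \citet{Davies2024}, where an agent repeatedly buys a signal of a changing Gaussian state and then guesses its value.
Davies derives the myopic precisions for every Gaussian process.
He derives the forward-looking precisions for a Brownian motion at evenly spaced dates, and finds that they have the same form as the myopic ones.
One of his reasons for studying myopia is that the agent may not know when future signals will arrive.
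This leaves two questions:
\begin{itemize}
\item
\emph{How should a patient agent learn about other processes?}
Without the Markov property, the state variable in his dynamic program is an entire covariance function.
\item
\emph{Does ignorance of the future justify myopia?}
An agent may care about his future decisions without knowing what they will be.
\end{itemize}
I answer the first question, up to a constant factor in cost, for two broad classes of processes.
I answer the second by finding the exact order of the worst-case \emph{value of foresight}.
This is the factor by which an agent who does not know his future dates must pay more than a planner who does.

Section~\ref{sec:model} sets out the model.
Its main parameter is the agent's horizon~$T$, which equals~$1/(1-\delta)$ when he discounts each successive decision by~$\delta$.

Section~\ref{sec:matching} introduces the \emph{matching rule}: at each date, spend on information an amount equal to the expected loss that remains.
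Like the myopic rule, it depends only on the agent's current uncertainty about the current state.
But myopia can cost order~$T^{1/2}$ times the optimum, even for a Brownian motion, whereas matching costs at most twice the optimum for that process.
Theorem~\ref{thm:matching} gives constant factors far beyond the Markov case.
It also gives a formula, accurate up to absolute constants, for the planner's cost under any stationary process at evenly spaced dates.

Section~\ref{sec:foresight} allows every Gaussian process and every sequence of dates.
Theorem~\ref{thm:foresight} shows that the value of foresight then has order~$T^{1/5}$.
The agent attains this order by buying the larger of two precisions: the matching precision, and the myopic precision at a reduced price.
Neither suffices alone.

Section~\ref{sec:back} traces this polynomial loss to the assumption that each signal is on sale only once.
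Removing that assumption lowers the value of foresight to order~$\sqrt{\log T}$.
Table~\ref{tab:results} collects the results.

Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:conclusion} lists what remains open.
All proofs are in Appendix~\ref{sec:proofs}.

\begin{table}[t]
\centering
\caption{The worst-case value of foresight}
\label{tab:results}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Gaussian process & Dates & Value & Result \\
\midrule
Brownian motion or stationary Ornstein-Uhlenbeck & Any & At most 2 & Proposition~\ref{prop:two} \\
Sums of independent such processes & Any & Bounded & Theorem~\ref{thm:matching} \\
Stationary & Evenly spaced & Bounded & Theorem~\ref{thm:matching} \\
Stationary & Any & Order $T^{1/7}$ & Theorem~\ref{thm:foresight} \\
Any & Any & Order $T^{1/5}$ & Theorem~\ref{thm:foresight} \\
Any, with earlier signals still on sale & Any & Order $\sqrt{\log T}$ & Theorem~\ref{thm:back} \\
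\bottomrule
\end{tabular}
\end{table}

\section{Model}
\label{sec:model}

\subsection{The agent's environment}

\paragraph{States and signals}

The state~$\{\theta(t)\}_{t\ge0}$ is a Gaussian process.
The agent acts at dates~$0\le t_1<t_2<\cdots$, and I write~$\theta_n\equiv\theta(t_n)$.
At the~$n^\text{th}$ date he pays~$cp_n$ to observe~$\theta_n$ plus independent normal noise with precision~$p_n\ge0$, where~$c>0$.
He then guesses~$\theta_n$ and suffers his squared error.
Let~$\Hcal_n$ denote his first~$n$ signals and let~$R_n\equiv\Var(\theta_n\mid\Hcal_{n-1})$ be the residual variance.
His best guess is the posterior mean, and its expected loss is
\[ V_n\equiv\Var(\theta_n\mid\Hcal_n)=\frac{R_n}{1+p_nR_n}. \]

\paragraph{Costs}

A \emph{plan}~$p=(p_n)_{n\ge1}$ costs
\[ \Psi(p)\equiv\sum_{n\ge1}w_n(V_n+cp_n), \]
where~$1=w_1\ge w_2\ge\cdots\ge0$ are discount weights.
I assume the agent has \emph{horizon} at most~$T$, meaning that~$1\le T<\infty$ and
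\[ \sum_{n\ge k}w_n\le Tw_k\quad\text{for all}\ k. \]
For example, the weights~$w_n=\delta^{n-1}$ have horizon~$1/(1-\delta)$, and~$N$ undiscounted dates have horizon~$N$.
The weights may also depend on calendar time.

An \emph{environment} consists of a process, dates, and weights.
A forward-looking planner who knows the environment attains~$\Psi^\dag\equiv\inf_q\Psi(q)$.

\paragraph{Rules}

A \emph{rule} chooses~$p_n$ as a function of~$c$, $T$, the law of the process, and the first~$n$ dates and weights.
One example is the \emph{myopic rule}
\begin{equation}
p_n=\max\left\{\frac{1}{\sqrt{c}}-\frac{1}{R_n},0\right\}, \label{eq:myopic}
\end{equation}
which minimizes~$V_n+cp_n$ by buying just enough to ensure~$V_n\le\sqrt{c}$ \citep[Lemma~1]{Davies2024}.

A rule's \emph{ratio} on a class of environments is the least~$\rho$ such that~$\Psi(p)\le\rho\Psi^\dag$ in every environment in the class with horizon at most~$T$.
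The \emph{value of foresight} on the class is the infimum of the ratios of all rules.

I write~$x\lesssim y$ if~$x$ is at most an absolute constant times~$y$, and~$x\asymp y$ if~$x\lesssim y\lesssim x$.
These constants do not depend on~$c$, $T$, or the environment.

\subsection{Discussion of modeling assumptions}

\paragraph{Deterministic choices}

Neither the agent nor the planner gains by randomizing or by reacting to signal realizations.
The posterior variance depends only on the realized precisions and is convex in them (Lemma~\ref{lem:gaussian}).
So replacing each precision by its expectation weakly lowers the expected cost.

\paragraph{What the agent knows}

I let rules depend on the whole law of the process, which strengthens my lower bounds.
Those bounds use the fixed weights~$(1-1/T)^{n-1}$, so the future dates are the only thing the agent does not know.
My upper bounds need much less knowledge.
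The rules in Sections~\ref{sec:matching} and~\ref{sec:foresight} depend on the process only through~$R_n$, so they also serve an agent who does not know how future states will covary with past ones.

\section{The matching rule}
\label{sec:matching}

The \emph{matching rule} chooses the precision that solves~$cp_n=V_n$.
Thus
\begin{equation}
p_n=\sqrt{\frac{1}{c}+\frac{1}{4R_n^2}}-\frac{1}{2R_n}, \label{eq:matching}
\end{equation}
with~$p_n=0$ if~$R_n=0$.
This rule does not depend on the horizon.

A myopic agent tolerates any variance below~$\sqrt{c}$ forever, however cheaply he could remove it.
For example, suppose the state is constant with prior variance~$\sqrt{c}$, and~$w_n=(1-1/T)^{n-1}$.
The myopic agent buys nothing and pays~$T\sqrt{c}$.
The planner can buy precision~$\sqrt{T/c}$ at the first date and pay at most~$2\sqrt{Tc}$.
The same gap arises at evenly spaced dates under a Brownian motion whose scale tends to zero.
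A matching agent avoids it because every loss he suffers triggers a purchase.

To compare him with the planner in general, I use the following lemma.
It holds for any two plans and any Gaussian process.

\begin{lemma}
\label{lem:gap}
Let plans~$p$ and~$q$ yield posterior variances~$V_n$ and~$W_n$ in the same environment.
Define the gap~$G_n\equiv\max\{V_n/W_n-1,0\}$, with~$G_n\equiv0$ if~$\Var(\theta_n)=0$.
Then
\begin{equation}
G_n\le\sum_{k\le n}q_kV_k \label{eq:gap-size}
\end{equation}
for each~$n$, and
\begin{equation}
\sum_nw_np_nV_nG_n\le2\sum_nw_nq_nV_n. \label{eq:gap-flow}
\end{equation}
\end{lemma}

Intuitively, the planner builds a lead only by buying signals of states about which the agent is uncertain.
The agent erodes that lead whenever he buys information at a date when he is behind.
Inequality~\eqref{eq:gap-flow} bounds the total erosion by the total built.
Under matching,~$p_nV_n=V_n^2/c$, so the agent cannot often be both far behind and very uncertain.

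Proposition~\ref{prop:two} gives two guarantees with small constants.

\begin{proposition}
\label{prop:two}
Let~$p$ be the plan chosen by the matching rule.
\begin{enumerate}
\item[(i)]
If the state follows a Brownian motion or a stationary Ornstein-Uhlenbeck (OU) process, then~$\Psi(p)\le2\Psi^\dag$ for all dates and weights.
\item[(ii)]
In every environment,~$\Psi(p)\le\frac{16}{7}\Psi(q)$ for every plan~$q$ with constant precision.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:matching} extends part~(i), with larger constants, to two classes that include non-Markov processes.

The first class consists of all stationary processes at evenly spaced dates.
Let~$V_n[r]$ be the posterior variance of~$\theta_n$ when~$p_1=\cdots=p_n=r$.
It is continuous and non-increasing in~$r$, so there is a unique~$g_n\ge0$ with
\[ cg_n=V_n[g_n]. \]

The second class allows arbitrary dates, but requires that part of the state's movement be unforecastable.
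Adopt the convention~$\theta_0\equiv0$ and define
\[ \Delta(k,n)\equiv\max_{k\le i,j\le n}\Var(\theta_i-\theta_j). \]
For~$\kappa\in(0,1]$, call the environment \emph{$\kappa$-unpredictable} if
\[ \Var(\theta_n\mid\theta_1,\ldots,\theta_k)\ge\kappa\Delta(k,n)\quad\text{whenever}\ 0\le k<n. \]

\begin{theorem}
\label{thm:matching}
Let~$p$ be the plan chosen by the matching rule.
\begin{enumerate}
\item[(i)]
If the process is stationary and the dates are evenly spaced, then
\[ \Psi(p)\asymp\Psi^\dag\asymp c\sum_nw_ng_n. \]
\item[(ii)]
If the environment is~$\kappa$-unpredictable, then~$\Psi(p)\lesssim\Psi^\dag/\kappa$.
\end{enumerate}
\end{theorem}

Part~(i) places no restriction on the spectrum.
The state may be smooth, seasonal, or long-memory, and the same constants apply at every discount factor.
The formula replaces the planner's dynamic program with one scalar equation per date.

Part~(ii) covers several standard processes at arbitrary dates.
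A Brownian motion is~$1$-unpredictable.
A stationary OU process is~$\frac12$-unpredictable: if it has variance~$\sigma_0^2$ and the correlation between~$\theta_k$ and~$\theta_n$ is~$\beta\in[0,1]$, then the conditional variance is~$\sigma_0^2(1-\beta^2)$ and~$\Delta(k,n)=2\sigma_0^2(1-\beta)$, while~$\Delta(0,n)\le2\sigma_0^2$.
Sums of independent~$\kappa$-unpredictable processes are~$\kappa$-unpredictable, because conditioning on each summand's past can only lower the variance.
So one absolute constant covers every sum of independent Brownian motions and stationary OU processes.
A fractional Brownian motion is also covered, with~$\kappa$ depending only on its Hurst index~$h$.
Indeed, its moving average representation \citep{Mandelbrot1968} shows that the variance of~$\theta(t)$ given the path up to time~$s$ is at least a fixed multiple of~$(t-s)^{2h}$.

\section{The value of foresight}
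\label{sec:foresight}

For general processes, an early date can be a bargain.
A shock may enter today's state with a large coefficient and many future states with a small one.
Then today is the only cheap time to learn about it, but the agent does not know whether those future states will matter to him.

He can insure against this risk by refusing to leave any state very uncertain.
For~$\lambda\ge1$, the \emph{$\lambda$-hybrid rule} buys the larger of the matching precision~\eqref{eq:matching} and the precision~\eqref{eq:myopic} that a myopic agent would buy at price~$c/\lambda$.
Theorem~\ref{thm:foresight} shows that no rule improves on this by more than a constant factor in the worst case.

\begin{theorem}
\label{thm:foresight}
\leavevmode
\begin{enumerate}
\item[(i)]
On the class of all environments, the~$T^{1/5}$-hybrid rule has ratio at most~$2+4T^{1/5}$.
Every rule has ratio at least~$T^{1/5}/200$.
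\item[(ii)]
On the class of environments in which~$\Var(\theta_n)$ is non-decreasing in~$n$, the~$T^{1/7}$-hybrid rule has ratio at most~$2+7T^{1/7}$.
Every rule has ratio~$\gtrsim T^{1/7}$, even on the subclass with stationary processes.
\end{enumerate}
\end{theorem}

To see where the exponent~$1/5$ comes from, let~$c=1$ and consider an agent who wants ratio~$r$.
Suppose the first state has variance~$r^{-1/2}$.
If nothing else happens then the planner pays at most~$r^{-1/2}$, so the agent can buy precision at most~$r^{1/2}$.
Now suppose every later state equals the first divided by~$r$.
The planner buys precision~$\sqrt{T}/r$ at the first date and pays about that much in total.
The agent has missed the bargain and loses about~$Tr^{-5/2}$.
The quotient of these costs is~$r$ when~$r=T^{1/5}$.

The exponent is smaller in part~(ii) because later states cannot be scaled-down copies of earlier ones.
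They must carry other uncertainty, which the planner also pays to resolve.

Both halves of the hybrid rule are needed.
A \emph{target rule} buys just enough to ensure~$V_n\le v$, where the target~$v>0$ depends only on~$c$ and~$T$.
The myopic rule is the target rule with~$v=\sqrt{c}$.

\begin{proposition}
\label{prop:halves}
On the class of all environments, the myopic rule has ratio~$\asymp T^{1/2}$, the best target rule has ratio~$\asymp T^{1/3}$, and the matching rule has ratio~$\asymp T^{1/4}$.
\end{proposition}

Thus ignorance of future dates does not justify myopia.
In each of the first five rows of Table~\ref{tab:results}, the myopic ratio has order~$T^{1/2}$, by Proposition~\ref{prop:halves} and the examples in Section~\ref{sec:matching}.
In each row, another function of the residual variance does polynomially better.

\section{Signals of past states}
\label{sec:back}

Suppose now that the agent can buy \emph{back issues}.
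At the~$n^\text{th}$ date he may buy new signals of any of~$\theta_1,\ldots,\theta_n$, paying~$c$ per unit of precision at that date.
The planner has the same option.
A bargain can then no longer be missed, although the agent must still work out which past states are worth studying.

The \emph{top-up rule} has two steps at each date.
First, the agent buys the matching precision for~$\theta_n$.
Let~$C_{kn}$ be his resulting posterior covariance between~$\theta_k$ and~$\theta_n$.
Second, for each~$k\le n$, he multiplies the total precision of his signals of~$\theta_k$ by~$1+C_{kn}^2/c$.
So he returns to each past state according to how useful it has just proved.
This rule does not depend on the horizon.

\begin{theorem}
\label{thm:back}
Suppose back issues are available.
On the class of all environments, the top-up rule has ratio at most~$3+3\sqrt{\log_2(1+T)}$.
Every rule has ratio~$\gtrsim\sqrt{\log(1+T)}$.
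\end{theorem}

\section{Related literature}
\label{sec:literature}

The closest papers are by \citet{Davies2024,Davies2026} and \citet{Weber2018}.
They solve forward-looking problems with linear precision costs, scalar Markov states, and known, evenly spaced dates.
I give up exact solutions in return for general Gaussian processes and unknown dates.
\citet{Immorlica2021} also seek approximately optimal ways to buy data over time.
Their agent knows that the state is a random walk, and his difficulty comes from a budget, an outside option, and fixed costs.
\citet{Steiner2017} and \citet{Barilla2025} allow flexible signals of a changing state, again with no uncertainty about the environment.

\citet{Liang2018,Liang2022} give conditions under which myopic choices among signals of a fixed Gaussian state are optimal or eventually optimal.
Their agent chooses which source to consult.
Mine chooses how much to buy, and myopia can then be very costly.

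The ratio I study is the competitive ratio of \citet{Sleator1985}.
Equating two opposing costs is a standard idea in that literature and nearby ones, as in the rent-or-buy rule of \citet{Karlin1988} and the inventory policies of \citet{Levi2007}.
Sampling in proportion to posterior variance appears in work on matrix approximation \citep{Cohen2016} and Gaussian process optimization \citep{Calandriello2019}, where the aim is to save computation.
For a constant state, matching makes total precision grow like the square root of time, as the regularizer does in AdaGrad \citep{Duchi2011}.
I am not aware of earlier competitive ratios for buying signals of a general Gaussian process.

My proofs borrow several tools.
The multiplicative update and the tree construction behind Theorem~\ref{thm:back} are adapted from online set cover \citep{Alon2009}.
The Cauchy-Schwarz bound in Lemma~\ref{lem:gaussian} is standard in experimental design \citep{Pukelsheim1993}.
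Averaging a plan over time to bound its cost is familiar from sensor scheduling \citep{LeNy2011}.
Unpredictability is a version of the local nondeterminism of \citet{Berman1973}.

\section{Conclusion}
\label{sec:conclusion}

In the Gaussian-quadratic model with linear precision costs, knowing the future is worth only a constant factor for stationary processes at evenly spaced dates and for unpredictable processes at any dates.
The matching rule attains that factor without any planning.
In the worst case foresight is worth order~$T^{1/5}$, and this falls to order~$\sqrt{\log T}$ when old signals stay on sale.

These results identify orders of growth rather than exact constants.
The constants in my proof of Theorem~\ref{thm:matching} are large, and I do not know whether the factor of two in Proposition~\ref{prop:two} holds for all stationary processes at evenly spaced dates.
The processes in my lower bounds are built for the purpose and depend on~$T$.
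It remains open to characterize the individual processes for which the value of foresight stays bounded as~$T$ grows.

{\small\raggedright
\begin{thebibliography}{99}

\bibitem[Alon et~al.(2009)]{Alon2009}
Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009).
The online set cover problem.
\emph{SIAM Journal on Computing}, 39(2):361--370.

\bibitem[Barilla(2025)]{Barilla2025}
Barilla, C. (2025).
When and what to learn in a changing world.
arXiv:2510.17757.

\bibitem[Berman(1973)]{Berman1973}
Berman, S.~M. (1973).
Local nondeterminism and local times of Gaussian processes.
\emph{Indiana University Mathematics Journal}, 23(1):69--94.

\bibitem[Calandriello et~al.(2019)]{Calandriello2019}
Calandriello, D., Carratino, L., Lazaric, A., Valko, M., and Rosasco, L. (2019).
Gaussian process optimization with adaptive sketching: Scalable and no regret.
In \emph{Conference on Learning Theory}.

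\bibitem[Cohen et~al.(2016)]{Cohen2016}
Cohen, M.~B., Musco, C., and Pachocki, J. (2016).
Online row sampling.
In \emph{APPROX/RANDOM}.

\bibitem[Cover and Thomas(2006)]{Cover2006}
Cover, T.~M. and Thomas, J.~A. (2006).
\emph{Elements of Information Theory}.
Wiley, second edition.

\bibitem[Davies(2024)]{Davies2024}
Davies, B. (2024).
Learning about a changing state.
arXiv:2401.03607.

\bibitem[Davies(2026)]{Davies2026}
Davies, B. (2026).
Persistence, patience and costly information acquisition.
arXiv:2603.11453.

\bibitem[Duchi et~al.(2011)]{Duchi2011}
Duchi, J., Hazan, E., and Singer, Y. (2011).
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159.

\bibitem[Immorlica et~al.(2021)]{Immorlica2021}
Immorlica, N., Kash, I.~A., and Lucier, B. (2021).
Buying data over time: Approximately optimal strategies for dynamic data-driven decisions.
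In \emph{Innovations in Theoretical Computer Science}, LIPIcs 185, 77:1--77:14.

\bibitem[Karlin et~al.(1988)]{Karlin1988}
Karlin, A.~R., Manasse, M.~S., Rudolph, L., and Sleator, D.~D. (1988).
Competitive snoopy caching.
\emph{Algorithmica}, 3:79--119.

\bibitem[Le~Ny et~al.(2011)]{LeNy2011}
Le~Ny, J., Feron, E., and Dahleh, M.~A. (2011).
Scheduling continuous-time Kalman filters.
\emph{IEEE Transactions on Automatic Control}, 56(6):1381--1394.

\bibitem[Levi et~al.(2007)]{Levi2007}
Levi, R., P\'al, M., Roundy, R.~O., and Shmoys, D.~B. (2007).
Approximation algorithms for stochastic inventory control models.
\emph{Mathematics of Operations Research}, 32(2):284--302.

\bibitem[Liang et~al.(2018)]{Liang2018}
Liang, A., Mu, X., and Syrgkanis, V. (2018).
Optimal and myopic information acquisition.
In \emph{ACM Conference on Economics and Computation}.

\bibitem[Liang et~al.(2022)]{Liang2022}
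Liang, A., Mu, X., and Syrgkanis, V. (2022).
Dynamically aggregating diverse information.
\emph{Econometrica}, 90(1):47--80.

\bibitem[Mandelbrot and Van~Ness(1968)]{Mandelbrot1968}
Mandelbrot, B.~B. and Van~Ness, J.~W. (1968).
Fractional Brownian motions, fractional noises and applications.
\emph{SIAM Review}, 10(4):422--437.

\bibitem[Pukelsheim(1993)]{Pukelsheim1993}
Pukelsheim, F. (1993).
\emph{Optimal Design of Experiments}.
Wiley.

\bibitem[Sleator and Tarjan(1985)]{Sleator1985}
Sleator, D.~D. and Tarjan, R.~E. (1985).
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208.

\bibitem[Steiner et~al.(2017)]{Steiner2017}
Steiner, J., Stewart, C., and Mat\v{e}jka, F. (2017).
Rational inattention dynamics: Inertia and delay in decision-making.
\emph{Econometrica}, 85(2):521--553.

\bibitem[Weber and Nguyen(2018)]{Weber2018}
Weber, T.~A. and Nguyen, V.~A. (2018).
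A linear-quadratic Gaussian approach to dynamic information acquisition.
\emph{European Journal of Operational Research}, 270(1):260--281.

\end{thebibliography}
}

\appendix
\counterwithin{lemma}{section}

\clearpage
\section{Proofs}
\label{sec:proofs}

Dividing the states and signals by~$c^{1/4}$ divides every cost by~$\sqrt{c}$ and turns the price into one.
So I assume~$c=1$ throughout.
Every plan has~$p_nV_n<1$, so the matching rule has~$p_n=V_n<1$.

I compare the agent's plan~$p$ with an arbitrary plan~$q$ of finite cost, whose posterior variances are~$W_n$.
Write~$x_+\equiv\max\{x,0\}$ and
\[ S\equiv\sum_nw_nV_n,\qquad\Lambda\equiv\sum_nw_nW_n,\qquad Q\equiv\sum_nw_nq_n,\qquad Q_n\equiv\sum_{k\le n}q_k. \]
Then~$\Psi(q)=\Lambda+Q$, and the definition of the horizon gives
\begin{equation}
\sum_nw_nQ_n\le TQ. \label{eq:horizon}
\end{equation}
Any non-negative sequence~$(y_n)$ satisfies
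\begin{equation}
\sum_nw_ny_n=\sum_N(w_N-w_{N+1})\sum_{n\le N}y_n. \label{eq:abel}
\end{equation}
So an inequality between unweighted sums over~$n\le N$, valid for all~$N$, implies the same inequality between weighted sums.

\subsection{Ancillary results}

\begin{lemma}
\label{lem:gaussian}
Suppose the agent holds signals of~$\theta_1,\ldots,\theta_n$ with total precisions~$p_1,\ldots,p_n$.
Let~$C_{kn}$ be his posterior covariance between~$\theta_k$ and~$\theta_n$, so that~$V_n=C_{nn}$.
Let~$W_n$ be the posterior variance of~$\theta_n$ under precisions~$q_1,\ldots,q_n$.
Then:
\begin{enumerate}
\item[(i)]
$V_n$ is convex and non-increasing in~$p$, and multiplying~$p$ by~$a\ge1$ divides~$V_n$ by at most~$a$;
\item[(ii)]
$\sum_{k\le n}p_kC_{kn}^2\le V_n$;
\item[(iii)]
$V_n^2\le W_n\big(V_n+\sum_{k\le n}q_kC_{kn}^2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write~$\theta_k=\E[\theta_k]+x_k^\top z$, where~$z$ is a standard normal vector.
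The posterior precision matrices of~$z$ under the two plans are~$A=I+\sum_kp_kx_kx_k^\top$ and~$B=I+\sum_kq_kx_kx_k^\top$.
Hence
\begin{equation}
V_n=x_n^\top A^{-1}x_n=\max_u\left\{2x_n^\top u-u^\top Au\right\}, \label{eq:variational}
\end{equation}
which is convex and non-increasing in~$p$.
Multiplying~$p$ by~$a$ replaces~$A$ by a matrix that is at most~$aA$.
This proves~(i).

Let~$u=A^{-1}x_n$.
Then~$C_{kn}=x_k^\top u$ and~$V_n=u^\top Au=|u|^2+\sum_kp_kC_{kn}^2$, which proves~(ii) and shows that~$|u|^2\le V_n$.
The Cauchy-Schwarz inequality gives~$V_n^2=(x_n^\top u)^2\le(x_n^\top B^{-1}x_n)(u^\top Bu)$.
Since~$u^\top Bu=|u|^2+\sum_kq_kC_{kn}^2$, this proves~(iii).
\end{proof}

The next two lemmas use Lemma~\ref{lem:gap}, whose proof below relies only on Lemma~\ref{lem:gaussian}.

\begin{lemma}
\label{lem:floor}
Every plan~$q$ satisfies
\begin{equation}
W_n\ge\frac{\Var(\theta_n)}{1+\sum_{k\le n}q_k\Var(\theta_k)}. \label{eq:floor}
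\end{equation}
Suppose also that the states are linear combinations of independent normal variables, one of which has variance~$\sigma^2>0$ and coefficient~$a_k$ in~$\theta_k$.
Then every plan~$p$ satisfies
\begin{equation}
V_n\ge\frac{a_n^2}{\sigma^{-2}+\sum_{k\le n}p_ka_k^2}. \label{eq:reveal}
\end{equation}
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:floor} is~\eqref{eq:gap-size} with~$p=0$.
The right side of~\eqref{eq:reveal} is the posterior variance of an agent who is also told all the other variables.
\end{proof}

\begin{lemma}
\label{lem:matching}
Let~$p$ be the plan chosen by the matching rule.
\begin{enumerate}
\item[(i)]
Every plan~$q$ satisfies~$\sum_nw_n(V_n-W_n)_+^2\le\frac12\sum_nw_nq_nV_n$.
\item[(ii)]
Consider a block of~$m$ consecutive dates and numbers~$h_1\ge\cdots\ge h_m>0$.
Suppose~$V_n\le h_1$ on the block.
Suppose also that, for each~$M\le m$, signals with precision~$h_M$ at any~$M$ consecutive dates in the block leave variance at most~$h_M$ at the last of those dates.
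Then the sum of~$V_n$ over the block is at most~$15\sum_{M\le m}h_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have~$V_n^2\ge4W_n(V_n-W_n)$, so~$p_nV_nG_n=V_n^2G_n\ge4(V_n-W_n)_+^2$.
Part~(i) follows from~\eqref{eq:gap-flow}.

For~(ii), number the dates in the block from~$1$ to~$m$.
For~$j\ge0$, let~$s_j$ be the sum of~$V_n$ over the block's dates in~$(2^{j-1},2^j]$.
Take~$j\ge2$ with~$2^{j-1}<m$, and set~$M=2^{j-2}$.
Let~$q$ equal~$h_M$ on the block's dates in~$(M,4M]$ and zero elsewhere.
Then~$W_n\le h_M$ on the block's dates in~$(2M,4M]$.
By part~(i), with unit weights up to the end of the block, the sum of~$(V_n-h_M)_+^2$ over these dates is at most~$h_M(s_{j-1}+s_j)/2$.
There are at most~$2M$ such dates, so
\[ s_j\le2Mh_M+\sqrt{Mh_M(s_{j-1}+s_j)}\le3Mh_M+\frac{s_{j-1}+s_j}{4}. \]
The sum of~$Mh_M$ over powers of two~$M\le m$ is at most~$2\sum_{M\le m}h_M$.
Summing over~$j$ therefore gives~$\sum_{j\ge2}s_j\le12\sum_{M\le m}h_M+s_1/2$.
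The result follows because~$s_0,s_1\le h_1$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Lemma~\ref{lem:gaussian}(iii) gives
\begin{equation}
V_nG_n\le\sum_{k\le n}q_kC_{kn}^2. \label{eq:dual}
\end{equation}
Now~$C_{kn}^2\le\Var(\theta_k\mid\Hcal_n)V_n\le V_kV_n$, which proves~\eqref{eq:gap-size}.

For~$n>k$, the Sherman-Morrison formula gives
\[ \Var(\theta_k\mid\Hcal_{n-1})-\Var(\theta_k\mid\Hcal_n)=\frac{p_nC_{kn}^2}{1-p_nV_n}\ge p_nC_{kn}^2. \]
These differences sum over~$n>k$ to at most~$V_k$.
Also~$p_kC_{kk}^2=p_kV_k^2\le V_k$.
The weights are non-increasing, so~$\sum_{n\ge k}w_np_nC_{kn}^2\le2w_kV_k$.
Multiplying~\eqref{eq:dual} by~$w_np_n$ and summing over~$n$ yields~\eqref{eq:gap-flow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
(i)
Suppose the agent and the planner have variances~$V=1/P$ and~$W=1/U$ about the current state.
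Define
\[ \phi\equiv\frac{(U-P)_+^2}{2U}=\frac{(V-W)_+^2}{2V^2W}. \]
Before the first signal we have~$\phi=0$.
(If~$\Var(\theta_1)=0$, start from the second date.)

At the~$n^\text{th}$ date, first raise~$U$ by~$q_n$.
This raises~$\phi$ by at most~$q_n/2$ because~$\partial\phi/\partial U\le1/2$.
Then raise~$P$ by~$p_n=V_n$.
The function~$\phi$ is convex in~$P$, and its derivative at the final point is~$-(1-W_n/V_n)_+$.
So~$\phi$ falls by at least~$(V_n-W_n)_+$.

Between dates, both variances pass through the same map.
For a Brownian motion the map adds a constant.
For an OU process with variance~$\sigma_0^2$ it is~$x\mapsto\beta^2x+(1-\beta^2)\sigma_0^2$ for some~$\beta\in[0,1]$, applied to~$x\le\sigma_0^2$.
In both cases~$V$ and~$W$ weakly rise and~$(V-W)_+$ weakly falls, so~$\phi$ does not rise.

Since~$\phi\ge0$, we obtain~$\sum_{n\le N}V_n\le\sum_{n\le N}(W_n+q_n/2)$ for all~$N$.
By~\eqref{eq:abel},~$\Psi(p)=2S\le2\Lambda+Q$.

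(ii)
If~$q$ is constant, then Lemma~\ref{lem:matching}(i) and the Cauchy-Schwarz inequality give~$(S-\Lambda)_+^2\le QS/2$.
Thus~$S\le\Lambda+Q+S/8$, and so~$\Psi(p)=2S\le\frac{16}{7}\Psi(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}(i)]
Assume~$\Var(\theta_1)>0$, since otherwise all three quantities vanish.
By stationarity,~$V_n[r]$ is non-increasing in~$n$.
Hence~$1>g_1\ge g_2\ge\cdots>0$.
Fix~$N$ and a plan~$q$, and let~$L\equiv\sum_{n\le N}(W_n+q_n)$.
By~\eqref{eq:abel} and the inequality~$\Psi^\dag\le\Psi(p)=2S$, it suffices to prove
\[ \sum_{n\le N}V_n\lesssim\sum_{n\le N}g_n\lesssim L. \]
Under matching,~$V_n$ is an increasing function of~$R_n$, and~$R_n\le R_1$.
So~$V_n\le V_1=g_1$, and the first inequality follows from Lemma~\ref{lem:matching}(ii) with~$h_M=g_M$.

The second inequality takes four steps.
Step~1 bounds the planner's cost at one time scale.
The remaining steps show that these bounds add up across scales, even though early purchases help at every later scale.

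\emph{Step 1: $Mg_M\le L$ for each~$M\le N$.}
For~$m\le M$, shift the plan~$(q_1,\ldots,q_m)$ so that it ends at the~$M^\text{th}$ date, and pad it with zeros.
By stationarity, the shifted plan leaves variance~$W_m$ at that date.
The average of these~$M$ plans has all entries at most~$L/M$.
So Lemma~\ref{lem:gaussian}(i) gives~$V_M[L/M]\le\frac1M\sum_{m\le M}W_m\le L/M$, which implies~$g_M\le L/M$.

\emph{Step 2: selecting scales.}
Let~$r_i=8^{-i}$ and let~$N_i$ be the number of~$n\le N$ with~$g_n\ge r_i$.
Let~$i_0\ge1$ be the least index with~$N_{i_0}\ge1$.
Call~$i>i_0$ \emph{active} if~$N_i\ge4N_{i-1}$.
There are finitely many active indices, and every other~$i>i_0$ has~$r_iN_i\le r_{i-1}N_{i-1}/2$.
Step~1 gives~$r_iN_i\le L$ for all~$i$.
Hence
\begin{equation}
\sum_{n\le N}g_n\le8\sum_{i\ge i_0}r_iN_i\le16L+16\sum_{i\ \text{active}}r_iN_i. \label{eq:scales}
\end{equation}

Let~$\mu_1,\ldots,\mu_M$ be the eigenvalues of the covariance matrix of~$(\theta_1,\ldots,\theta_M)$, and define
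\[ D(M,r)\equiv\sum_{j\le M}\frac{\mu_j}{1+r\mu_j}. \]
This is the sum of the variances of~$\theta_1,\ldots,\theta_M$ given signals of precision~$r$ at all~$M$ dates.
For active~$i$, let~$D_i\equiv D(N_i,r_i)$ and let~$L_i$ be the sum of~$W_n+q_n$ over~$2N_{i-1}<n\le N_i$.
These ranges are disjoint, so~$\sum_iL_i\le L$.

\emph{Step 3: each active~$i$ satisfies}
\begin{equation}
D_i\le64L\qquad\text{and}\qquad r_iN_i\lesssim L_i+D_i+\sqrt{LD_i}. \label{eq:one-scale}
\end{equation}
Write~$r=r_i\le1/64$, $m=N_{i-1}\ge1$, and~$M=N_i\ge4m$.
Call the dates~$n\le2m$ \emph{early} and the dates~$2m<n\le M$ \emph{late}.
If~$m<n\le M$ then~$r\le g_n<8r$, so Lemma~\ref{lem:gaussian}(i) gives
\begin{equation}
r\le V_n[r]\le8V_n[8r]\le64r. \label{eq:level}
\end{equation}
The corresponding residual variance is~$R_n[r]=V_n[r]/(1-rV_n[r])\le66r$.

Let~$X'$ and~$X''$ be the early and late signals under~$q$.
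Let~$Y'$ and~$Y''$ be further early and late signals, each of precision~$r$, with independent noises.
Every early date begins or ends a run of~$m+1$ early dates.
A stationary Gaussian sequence has the same covariances when time is reversed.
So~\eqref{eq:level} gives
\begin{equation}
\Var(\theta_k\mid Y')\le64r\quad\text{for every early}\ k. \label{eq:early}
\end{equation}
Combining~\eqref{eq:level}, \eqref{eq:early}, and Step~1 yields~$D_i\le64rM\le64L$.

Let~$\theta=(\theta_1,\ldots,\theta_M)$ and let~$\Ical$ denote twice the mutual information, in nats.
I use the chain rule, the data processing inequality, and the following formula \citep[Chapters~2, 8, and~9]{Cover2006}.
If a normal vector has covariance matrix~$K$ and is observed with diagonal precision matrix~$P$, then the observation carries information~$\Ical=\log\det(I+P^{1/2}KP^{1/2})$.

There are at least~$M/2$ late dates.
Each has~$\log(1+rR_n[r])=-\log(1-rV_n[r])\ge r^2$.
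The signals are independent given~$\theta$, so
\begin{equation}
\frac{r^2M}{2}\le\Ical(\theta;Y''\mid Y')=\Ical(\theta;Y''\mid X',Y')+\Ical(X';Y''\mid Y'). \label{eq:split}
\end{equation}

To bound the first term on the right, reveal the late signals date by date, with the signal in~$X''$ before the signal in~$Y''$.
The variance of~$\theta_n$ is at most~$R_n[r]$ before the former and at most~$W_n$ before the latter.
Therefore
\[ \Ical(\theta;Y''\mid X',Y')\le\Ical(\theta;X'',Y''\mid X',Y')\le\sum_{n\ \text{late}}\left(q_nR_n[r]+rW_n\right)\le66rL_i. \]

To bound the second term, let~$\xi$ collect the principal components of~$\theta$ with variance~$\mu_j<1/r$.
Then
\[ \Ical(X';Y''\mid Y')\le\Ical(\xi;Y''\mid Y')+\Ical(X';Y''\mid Y',\xi)\le\Ical(\xi;Y',Y'')+\Ical(X';\theta\mid Y',\xi). \]
The noise in~$(Y',Y'')$ is isotropic, so
\[ \Ical(\xi;Y',Y'')=\sum_{\mu_j<1/r}\log(1+r\mu_j)\le\sum_{\mu_j<1/r}r\mu_j\le2rD_i. \]
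At most~$2rD_i$ eigenvalues satisfy~$\mu_j\ge1/r$.
So the covariance matrix~$K$ of the early states given~$(Y',\xi)$ has rank at most~$2rD_i$.
Let~$P$ be the diagonal matrix of early precisions under~$q$.
By~\eqref{eq:early}, the matrix~$P^{1/2}KP^{1/2}$ has trace at most~$64rL$.
Applying~$\log(1+x)\le\sqrt{x}$ to its nonzero eigenvalues, and then the Cauchy-Schwarz inequality, gives
\[ \Ical(X';\theta\mid Y',\xi)\le\sqrt{2rD_i\cdot64rL}. \]
Substituting these bounds into~\eqref{eq:split} and dividing by~$r$ proves~\eqref{eq:one-scale}.

\emph{Step 4: the~$D_i$ grow geometrically.}
With vectors~$x_k$ as in the proof of Lemma~\ref{lem:gaussian}, we have
\[ D(M,r)=F_r\Big(\sum_{k\le M}x_kx_k^\top\Big),\qquad\text{where}\quad F_r(A)\equiv\frac1r\tr\left(I-(I+rA)^{-1}\right). \]
By the variational formula in~\eqref{eq:variational},~$F_r$ is concave and non-decreasing on positive semidefinite matrices.
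Split the first~$4M$ dates into four runs of length~$M$, and let~$A_1,\ldots,A_4$ be the sums of~$x_kx_k^\top$ over these runs.
By stationarity they have the same eigenvalues.
Hence
\[ D(4M,r/4)=F_{r/4}(A_1+\cdots+A_4)\ge\frac14\sum_{j=1}^4F_{r/4}(4A_j)=4D(M,r). \]
If~$i<i'$ are active, then~$N_{i'}\ge4N_i$ and~$r_{i'}\le r_i/4$.
Since~$D$ is non-decreasing in~$M$ and non-increasing in~$r$, it follows that~$D_{i'}\ge4D_i$.
Also every~$D_i\le64L$, so the sum of~$D_i+\sqrt{LD_i}$ over active~$i$ is~$\lesssim L$.
Combining~\eqref{eq:scales} and~\eqref{eq:one-scale} gives~$\sum_{n\le N}g_n\lesssim L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}(ii)]
Fix~$N$ and~$q$, and again let~$L\equiv\sum_{n\le N}(W_n+q_n)$.
By~\eqref{eq:abel}, it suffices to show that~$\sum_{n\le N}V_n\lesssim L/\kappa$.

Partition~$\{1,\ldots,N\}$ from left to right into blocks~$\{a,\ldots,b\}$, each as long as possible subject to~$\Delta(a,b)\le(b-a+1)^{-1/2}$.
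Let block~$i$ have first element~$a_i$ and size~$m_i$, and set~$a_0=0$.

Within block~$i$, consider signals of precision~$h_M=2/\sqrt{M}$ at~$M$ consecutive dates.
Their average estimates the last of the states with error variance at most~$m_i^{-1/2}+1/(Mh_M)\le h_M$.
So Lemma~\ref{lem:matching}(ii) gives
\begin{equation}
\sum_{n\in\text{block}\ i}V_n\lesssim\sqrt{m_i}. \label{eq:block}
\end{equation}

Call block~$i$ \emph{fresh} if~$\Delta(a_{i-1},a_i)\ge(3m_i)^{-1/2}$.
For~$i\ge2$, maximality of the previous block gives~$\Delta(a_{i-1},a_i)>(m_{i-1}+1)^{-1/2}$.
So a block~$i\ge2$ that is not fresh has~$m_i\le m_{i-1}/3$.

Suppose block~$i$ is fresh and contains~$n$.
Let~$k=a_{i-1}$ and let~$\bar q$ be the total precision that~$q$ buys in blocks~$i-1$ and~$i$.
Conditional on~$\theta_1,\ldots,\theta_k$, the states~$\theta_{k+1},\ldots,\theta_n$ have variances at most~$\Delta(k,n)$, and~$\theta_n$ has variance at least~$\kappa\Delta(k,n)$.
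Conditioning can only lower~$W_n$, so applying~\eqref{eq:floor} to the conditional process gives
\[ W_n\ge\frac{\kappa\Delta(k,n)}{1+\bar q\Delta(k,n)}\ge\frac{\kappa}{\sqrt{3m_i}+\bar q}. \]
Thus either~$\bar q\ge\sqrt{m_i}$ or the~$W_n$ sum over block~$i$ to at least~$\kappa\sqrt{m_i}/3$.
It follows that the sum of~$\sqrt{m_i}$ over fresh blocks is at most~$6L/\kappa$.
Block sizes fall geometrically after each fresh block until the next one.
So~\eqref{eq:block} bounds the sum of~$V_n$ from the first fresh block onward by a constant times~$L/\kappa$.

It remains to treat the initial run of blocks that are not fresh.
Their sizes also fall geometrically.
If block~$i$ is in this run, then the triangle inequality shows that~$\theta_{a_i}$ has standard deviation at most~$\sum_{j\le i}m_j^{-1/4}\lesssim m_i^{-1/4}$.
Hence all states in blocks~$1,\ldots,i$ have variance~$\lesssim m_i^{-1/2}$.
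If~$\sqrt{m_i}\ge L$, then~\eqref{eq:floor} gives~$V_n\le\Var(\theta_n)\lesssim W_n$ throughout block~$i$.
The other blocks in the run have~$\sum_i\sqrt{m_i}\lesssim L$, and~\eqref{eq:block} applies to them.
So the run contributes~$\lesssim L$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:foresight}]
Let~$v=\lambda^{-1/2}$.
The~$\lambda$-hybrid rule has~$V_n\le\min\{p_n,v\}$, and at each date either~$p_n=V_n$ or~$V_n=v$.
So~\eqref{eq:gap-flow} gives
\begin{equation}
\sum_nw_np_nV_nG_n\le2vQ. \label{eq:capped}
\end{equation}

Consider the dates with~$V_n=v$.
If~$G_n<1$ then~$W_n>v/2$, so~$p_n<1/v<2\lambda W_n$.
The dates with~$G_n\ge1$ have~$\sum w_np_n\le2Q$ by~\eqref{eq:capped}.
Hence
\begin{equation}
\sum_{n:\,V_n=v}w_np_n\le2\lambda\Lambda+2Q, \label{eq:spending}
\end{equation}
and therefore~$\Psi(p)\le2S+2\lambda\Lambda+2Q$.

Fix~$y\ge1$, let~$B\equiv\{n:G_n\ge y\}$, and let~$w(B)\equiv\sum_{n\in B}w_n$.
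Outside~$B$ we have~$V_n\le(1+y)W_n$.
Since~$p_n\ge V_n$, inequality~\eqref{eq:capped} gives~$\sum_{n\in B}w_nV_n^2\le2vQ/y$.
By the Cauchy-Schwarz inequality,
\begin{equation}
\Psi(p)\le(2+2y+2\lambda)\Lambda+2Q+2\sqrt{\frac{2vQ}{y}\,w(B)}. \label{eq:master}
\end{equation}

(i)
By~\eqref{eq:gap-size}, each~$n\in B$ has~$y\le vQ_n$.
So~\eqref{eq:horizon} gives~$w(B)\le vTQ/y$, and
\begin{equation}
\Psi(p)\le(2+2y+2\lambda)\Lambda+\left(2+\frac{2v\sqrt{2T}}{y}\right)Q. \label{eq:general}
\end{equation}
Choosing~$y=\lambda=T^{1/5}$ makes both coefficients at most~$2+4T^{1/5}$.

(ii)
If the prior variances are non-decreasing, then~\eqref{eq:floor} gives~$1\le W_n/\Var(\theta_n)+Q_nW_n$ for~$n\in B$.
Such~$n$ have~$W_n\le V_n/2\le\Var(\theta_n)/2$, and so~$1\le2Q_nW_n$.
Therefore
\[ w(B)\le\sum_nw_n\sqrt{2Q_nW_n}\le\sqrt{2TQ\Lambda}\le\sqrt{T/2}\,\Psi(q). \]
The last term in~\eqref{eq:master} is then at most~$2(v\sqrt{2T}/y)^{1/2}\Psi(q)$.
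Choosing~$y=\lambda=T^{1/7}$ bounds it by~$3T^{1/7}\Psi(q)$, which gives the result.
\end{proof}

All lower bounds below use the weights~$w_n=(1-1/T)^{n-1}$.
Ratios are at least one, so I may assume~$T\ge2$, and that~$T$ is large whenever the constant is unspecified.
Let~$N\equiv\lfloor T/2\rfloor$.
Then~$N\ge T/4$, and~$w_n\ge1/2$ for all~$n\le N$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:foresight}(i)]
Let~$r=T^{1/5}$ and~$Z\sim\Ncal(0,r^{-1/2})$.
Let~$\theta(t)=a(t)Z$, where~$a$ is a continuous function equal to one at zero, to~$1/r$ at odd integers, and to zero at positive even integers.
Consider two sequences of dates with~$t_1=0$.
In the first the later dates are the positive even integers, and in the second they are the odd integers.

With even dates, buying nothing shows that~$\Psi^\dag\le r^{-1/2}$.
With odd dates, buying precision~$r^{3/2}$ at the first date shows that
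\[ \Psi^\dag\le r^{3/2}+r^{-3/2}+Tr^{-7/2}\le3r^{3/2}. \]

Suppose a rule has ratio~$\rho\le r$.
It chooses the same~$p_1$ under both sequences, so~$p_1\le r^{1/2}$.
With odd dates it has~$\sum_{n\le N}p_n\le2\Psi(p)\le6r^{5/2}$.
So~\eqref{eq:reveal} gives
\[ V_n\ge\frac{r^{-2}}{r^{1/2}+r^{1/2}+6r^{1/2}}=\frac{r^{-5/2}}{8} \]
for all~$n\le N$.
Hence~$\Psi(p)\ge Nr^{-5/2}/16\ge r^{5/2}/64$, and so~$\rho\ge r/192$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:foresight}(ii)]
Let~$r=\lfloor T^{1/7}\rfloor$, so that~$T\asymp r^7$.
Choose distinct primes~$m_1,\ldots,m_{r^4}$, large enough that there are integer multiples~$\alpha_i$ and~$\beta_i$ of~$2\pi/m_i$ with
\[ \sin\alpha_i\ge\frac12\qquad\text{and}\qquad\frac{1}{2r}\le\sin\beta_i\le\frac1r. \]
Let the state be the centered stationary Gaussian process whose covariance at lag~$t$ is
\[ r^{-1/2}\prod_i\cos(2\pi t/m_i). \]
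This is a covariance function because it is a product of covariance functions.

Say an integer date~$t$ has \emph{type}~$(i,\alpha)$ if~$2\pi t/m_i\equiv\alpha$ modulo~$2\pi$ and~$t$ is divisible by~$m_j$ for all~$j\ne i$.
By the Chinese remainder theorem, there are arbitrarily late dates of each type~$(i,\alpha_i)$ and~$(i,\beta_i)$.
Comparing covariances shows that the states at all such dates can be represented jointly as
\[ Z_0\cos\alpha+Z_i\sin\alpha, \]
where~$Z_0=\theta(0),Z_1,\ldots,Z_{r^4}$ are independent~$\Ncal(0,r^{-1/2})$ variables.

Divide the indices~$i\ge1$ into~$r^2$ groups of size~$r^2$.
Each group~$J$ defines a sequence of dates.
The first date is zero.
The next~$r^4$ dates have types~$(i,\alpha_i)$, one for each~$i$, and do not depend on~$J$.
The remaining dates cycle through the types~$(i,\beta_i)$ with~$i\in J$.

The planner can buy precision~$r^{7/2}$ at the first date and precision~$r^{3/2}$ at the initial date of type~$(i,\alpha_i)$ for each~$i\in J$.
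This costs at most~$2r^{7/2}$.
His losses at the first~$r^4+1$ dates total at most~$2r^{7/2}$.
Each later state is a linear combination of~$Z_0$ and one of these~$r^2$ observed states, with coefficients at most~$3$ and~$2/r$ in absolute value.
Its posterior variance is therefore at most~$9r^{-7/2}+4r^{-2}r^{-3/2}$.
Hence~$\Psi^\dag\lesssim r^{7/2}$ for every~$J$.

Suppose a rule has ratio~$\rho\le r$.
Then~$\sum_{n\le N}p_n\lesssim r^{9/2}$ for every~$J$.
Its first~$r^4+1$ precisions do not depend on~$J$.
So there is a group~$J$ whose initial dates receive total precision~$\lesssim r^{5/2}$.
Use the dates defined by this group.
For~$i\in J$, let~$P_i$ be the denominator in~\eqref{eq:reveal} for the variable~$Z_i$ at the~$N^\text{th}$ date.
Then
\[ \sum_{i\in J}P_i\lesssim r^2\cdot r^{1/2}+r^{5/2}+r^{-2}\cdot r^{9/2}\lesssim r^{5/2}, \]
and so~$\sum_{i\in J}1/P_i\ge r^4/\sum_{i\in J}P_i\gtrsim r^{3/2}$.
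Each type~$(i,\beta_i)$ with~$i\in J$ occurs~$\gtrsim r^5$ times among the first~$N$ dates, and each time~$V_n\ge1/(4r^2P_i)$.
Thus~$\Psi(p)\gtrsim r^5r^{-2}r^{3/2}=r^{9/2}$, which gives~$\rho\gtrsim r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halves}]
Consider a target rule with~$v\le1$.
It buys only when~$V_n=v$, and the derivation of~\eqref{eq:spending} used only that~$V_n\le v$ for all~$n$.
So it spends at most~$2\Lambda/v^2+2Q$.
By~\eqref{eq:gap-size},
\[ V_n-W_n\le v\min\{1,Q_nW_n\}\le v\sqrt{Q_nW_n}. \]
So~\eqref{eq:horizon} gives~$S\le\Lambda+v\sqrt{TQ\Lambda}$, and the ratio is~$\lesssim v^{-2}+v\sqrt{T}$.

Conversely, take any~$v>0$.
If the state is constant with variance~$v$, then the rule pays~$vT$ and the planner pays at most~$2\sqrt{T}$.
If the~$\theta_n$ are independent with variance~$2v$, then at each date the rule spends~$1/(2v)$ and the planner need pay only~$2v$.
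So the ratio is~$\gtrsim v^{-2}+v\sqrt{T}$.
This expression has order~$T^{1/2}$ at~$v=1$.
Its minimum has order~$T^{1/3}$, attained up to a constant at~$v=T^{-1/6}$.

The matching rule has~$V_n<1$, so it coincides with the~$1$-hybrid rule.
Setting~$\lambda=1$ and~$y=T^{1/4}$ in~\eqref{eq:general} shows that its ratio is~$\lesssim T^{1/4}$.
Conversely, let~$r=T^{1/4}$, let~$\theta_1\sim\Ncal(0,1)$, and let~$\theta_n=\theta_1/r$ for~$n\ge2$.
Buying precision~$r$ at the first date shows that~$\Psi^\dag\le3r$.
The matching rule has~$p_1\le1$ and~$p_n\le r^{-2}$ for~$n\ge2$.
So~\eqref{eq:reveal} gives~$V_n\ge1/(3r^2)$ for~$n\le N$, and hence~$\Psi(p)\gtrsim r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
\emph{Upper bound.}
Let~$V_n$ and~$C_{kn}$ refer to the agent's beliefs after the first step at the~$n^\text{th}$ date.
The first step costs~$V_n<1$.
The second costs at most~$V_n$ by Lemma~\ref{lem:gaussian}(ii), and it can only lower his loss.
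So~$\Psi(p)\le3S$.

I claim that for all~$m\ge k$ and~$j\ge1$,
\begin{equation}
\sum_{n=m}^{m+j-1}C_{kn}^2\le2\log_2(1+j). \label{eq:log}
\end{equation}
Each term satisfies~$C_{kn}^2\le V_kV_n\le V_k$, so the claim holds if~$V_k\le1/j$.
Suppose~$V_k>1/j$.
The total precision held on~$\theta_k$ starts at~$V_k$, and each top-up adds at most one to it.
So the product of the~$j$ factors~$1+C_{kn}^2$ is at most~$1+j/V_k\le1+j^2$.
Since~$x\le\log_2(1+x)$ on~$[0,1]$, the claim follows.

Suppose~$w_m>0$, and let~$\tau$ be a random integer with~$\Pr(\tau\ge j)=w_{m+j-1}/w_m$ for~$j\ge1$.
Then~$\E[\tau]\le T$, so~\eqref{eq:log} and Jensen's inequality give
\begin{equation}
\sum_{n\ge m}w_nC_{kn}^2=w_m\E\Big[\sum_{n=m}^{m+\tau-1}C_{kn}^2\Big]\le2w_m\log_2(1+T). \label{eq:log-weighted}
\end{equation}

Let~$q_{kn}$ be the total precision that the planner holds on~$\theta_k$ at the~$n^\text{th}$ date, and let~$Q$ now denote his total discounted spending.
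Define~$Y_n\equiv\sum_{k\le n}q_{kn}C_{kn}^2$.
Summing~\eqref{eq:log-weighted} over his purchases gives~$\sum_nw_nY_n\le2Q\log_2(1+T)$.
Lemma~\ref{lem:gaussian}(iii) gives~$V_n(V_n-W_n)\le W_nY_n$, and hence~$V_n\le W_n+\sqrt{W_nY_n}$.
Therefore
\[ S\le\Lambda+\sqrt{2\Lambda Q\log_2(1+T)}\le\left(1+\sqrt{\log_2(1+T)}\right)(\Lambda+Q). \]

\emph{Lower bound.}
Let~$d$ be the largest integer with~$4^d+d\,16^d\le N$, so that~$d\gtrsim\log T$.
Attach an independent standard normal variable~$Z_\nu$ to each non-root node~$\nu$ of a binary tree of depth~$d$.
Each path~$(\nu_1,\ldots,\nu_d)$ from the root to a leaf defines~$2^d$ signed sums~$\pm Z_{\nu_1}\pm\cdots\pm Z_{\nu_d}$.
Let the process cycle, at integer times, through these~$4^d$ sums, the variables~$Z_\nu$, and zero.
Then any sequence of these states can be produced by taking each date to be the earliest suitable one.

Draw a path~$(\nu_1,\ldots,\nu_d)$ uniformly at random.
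Phase~$0$ consists of~$4^d$ dates that list all the signed sums in a fixed order.
For~$j=1,\ldots,d$, phase~$j$ consists of~$16^d$ dates at which the state is~$Z_{\nu_j}$.
After that the state is zero.

The planner can buy precision one at each date in phase~$0$, and spread a further~$4^d\sqrt{d}$ evenly over the signed sums for the drawn path.
The cross terms cancel over signs, so this adds~$4^d\sqrt{d}$ times the identity to the precision matrix of~$(Z_{\nu_1},\ldots,Z_{\nu_d})$.
Hence, for every path,
\[ \Psi^\dag\le2\cdot4^d+4^d\sqrt{d}+\frac{d\,16^d}{4^d\sqrt{d}}\le4^{d+1}\sqrt{d}. \]

Now fix a rule.
Let~$b_i$ be the expected precision it buys in phase~$i$, and let~$b=\sum_{i=0}^db_i$.
Let~$P_j$ be one plus the total precision of the signals involving~$Z_{\nu_j}$ that it holds at the end of phase~$j$.
Its purchases in phase~$i<j$ depend only on~$\nu_1,\ldots,\nu_i$.
Such a purchase involves~$Z_{\nu_j}$ only if it is a signal of a signed sum whose path contains~$\nu_j$, which has conditional probability at most~$2^{i-j}$.
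Thus~$\E[P_j]\le1+\sum_{i\le j}2^{i-j}b_i$, and so~$\sum_j\E[P_j]\le d+2b$.

By~\eqref{eq:reveal}, applied to the total precisions held, each loss in phase~$j$ is at least~$1/P_j$.
Jensen's inequality gives
\[ \E[\Psi(p)]\ge\frac12\left(b+\frac{16^dd^2}{d+2b}\right)\ge\frac{4^dd}{6}, \]
where the last step considers the cases~$b\ge4^dd$ and~$b<4^dd$ separately.
So some path has~$\Psi(p)\ge\sqrt{d}\,\Psi^\dag/24$.
\end{proof}

\end{document}
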